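# ON THE REDUCTION OF A CLASS OF MINIMAX PROBLEMS TO FINITELY MANY PARAMETER VALUES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study a minimax control problem with one unknown real parameter, and ask how smooth the data must be for finitely many values of the parameter to determine the solution. Warga [12] obtained existence and necessary conditions for minimax problems by passing to the limit from finite parameter sets; see [11] and [8] for later developments. He left open when some finite set gives an exact solution [12, Section 3]. We find a necessary and sufficient condition in one class of problems: a single first-order reaction whose rate law is a smooth, even Pólya frequency function.

The class comes from the chemical example of [12]. A fuel of unknown strength $e^p$ is supplied at a controlled rate $e^{-\rho}$. The reaction is slow when the heat $e^{p-\rho}$ is too small or too large, so that its rate is a bell-shaped function $k(p-\rho)$. The guaranteed yield is to be maximized. This leads to the games of Karlin [6], who proved that the optimal strategies have finite support when $k$ is analytic. Analyticity also underlies the discreteness theorems for least favorable priors [5] and channel inputs [10], and the later work on the size of their supports [3], [4], [13]. It is natural to suppose that discreteness ends where unique continuation ends.

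Theorem 3.1 shows that it persists much further. If $k$ has Fourier transform $\prod(1+\xi^2/\lambda_j^2)^{-1}$, with the $\lambda_j$ in increasing order, the Denjoy–Carleman theorem gives unique continuation when $\sum 1/\lambda_j=\infty$. We prove that a finite parameter set suffices on intervals of every length if and only if
$$\sum_j j/\lambda_j=\infty .$$
When this series converges, the optimal control on a long interval spends its time exactly uniformly over all flow levels $\rho$ outside two boundary layers.

For sufficiency we compare the optimal measures with a lattice of slowly varying spacing. The comparison is modeled on the Chebyshev–Markov–Stieltjes inequalities and Markov's monotonicity argument (see [7]). Such lattices were used heuristically for the Gaussian channel in [1]. For necessity we use a local energy argument of the kind familiar in free boundary problems [2], adapted by means of a resolvent to an operator of infinite order.

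## 2. DEFINITIONS AND ASSUMPTIONS

We write $\hat f(\xi)=\int f(x)e^{i\xi x}dx$, and $|\mu|$ for the mass of a finite positive measure.

**Assumption 2.1.** There is an infinite sequence $0<\lambda_1\le\lambda_2\le\cdots$ with $\sum\lambda_j^{-2}<\infty$ such that
$$1/\hat k(\xi)=E(\xi)=\prod_{j=1}^\infty(1+\xi^2/\lambda_j^2).$$

Then $k$ is a positive, even, log-concave probability density, and it decays exponentially together with all its derivatives. These are the even $C^\infty$ Pólya frequency densities without a Gaussian factor. (Those with a Gaussian factor are analytic and fall under [6].) For example, $\lambda_j=j$ gives $k(x)=e^x/(1+e^x)^2$.

Let the parameter set $P$ and the control set $R$ both be $[0,L]$.

**Definition 2.2.** A *relaxed control* is a measurable family $\sigma_t$ $(0\le t\le1)$ of probability measures on $R$. It is an *original control* if each $\sigma_t$ is a point mass. Its *mean* is $\bar\sigma=\int_0^1\sigma_t\,dt$. The unconverted fraction of the reactant satisfies
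$$\dot x(t,p)=-x(t,p)\int_R k(p-\rho)\,d\sigma_t(\rho),\qquad x(0,p)=1 .$$
The control is *minimizing for* a compact set $P'\subset P$ if it minimizes $\max_{p\in P'}x(1,p)$. A finite set $P'$ is *sufficient* if some relaxed control is minimizing for both $P'$ and $P$.

Since $x(1,p)=\exp(-k*\bar\sigma(p))$, the minimizing controls for $P$ are those whose means are optimal in the game with payoff $k(p-\rho)$. Let $\gamma=\gamma(L)>0$ be the value of this game, so that the best guaranteed yield is $1-e^{-\gamma}$.

**Definition 2.3.** An *optimal pair* $(\sigma,\omega)$ consists of optimal strategies for the choice of $\rho$ and of $p$, respectively, each divided by $\gamma$. We put
$$u=k*\sigma-1,\qquad v=1-k*\omega .$$

Optimal pairs exist by the minimax theorem. They are the pairs of positive measures on $[0,L]$ such that

(2.3.1) $\quad u\ge0$ on $P$, $\quad v\ge0$ on the real line, $\quad u=0$ on $\operatorname{supp}\omega$, $\quad v=0$ on $\operatorname{supp}\sigma$.

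The inequality for $v$ extends beyond $R$ because $k$ decreases with $|x|$. The measure $\omega$ plays the part of the multiplier in [12, Theorem 3.1].

Finally, put
$$\Phi=\log E,\qquad r(\xi)=\xi\Phi'(\xi)=\sum_j\frac{2\xi^2}{\xi^2+\lambda_j^2}.$$
Termwise comparison gives the following facts.

(2.4) For $\xi>0$, the function $r$ increases to $\infty$, the functions $r/\xi^2$ and $\Phi/\xi^2$ decrease, and $r\le2\Phi$. Also $\Phi(\xi)/\log\xi\to\infty$.

(2.5) If $\eta>0$ and $\zeta$ is complex with $|\zeta-\eta|\le\eta/4$, then $\operatorname{Re}\zeta^2\ge\eta^2/2$. Hence $|\Phi'(\zeta)|\le3\Phi'(\eta)$ and $|\hat k(\zeta)|\le\hat k(\eta/\sqrt2)$.

## 3. EXISTENCE AND NONEXISTENCE OF SUFFICIENT SETS

**THEOREM 3.1.** *Suppose that $k$ satisfies Assumption* 2.1.

(3.1.1) *Let $\sum j/\lambda_j=\infty$, and let $L>0$ be arbitrary. Then all minimizing controls for $P$ have the same mean, and this mean has finite support. There is a finite set $P'$ such that the problems for $P'$ and $P$ have the same value and the same minimizing controls.*

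(3.1.2) *Let $\sum j/\lambda_j<\infty$. Then there are constants $c$ and $d$, depending only on $k$, such that for every $L>2d$:*

a) *no finite set is sufficient;*

b) *for every minimizing control, $\bar\sigma$ equals $\gamma$ times Lebesgue measure on $(d,L-d)$, and every $p\in[d,L-d]$ maximizes $x(1,p)$ over $P$;*

c) $\gamma(L)=1/(L+c)$.

(3.1.3) *Let $\lambda_j=j^2$. Then there is a $c'>0$ such that, for all large $L$, every sufficient set has at least $e^{c'L}$ elements.*

The proof occupies Sections 4 to 8. It requires no regularity of the sequence $\lambda_j$.

For $\lambda_j=j^a$ with $a>1/2$, the kernel is analytic when $a\le1$, whereas sufficient sets exist for all $L$ exactly when $a\le2$. For $\lambda_j=j^2\log^a(j+1)$ with $a\ge0$, they exist for all $L$ exactly when $a\le1$. In case (3.1.1), some step function is a minimizing original control. In case (3.1.2), no original control with countably many values is minimizing when $L>2d$.

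Our argument gives no upper bound for the size of $P'$. We do not know whether the criterion holds for kernels that are not even, or what replaces it when there are several parameters.

## 4. COUNTING ATOMS AND ZEROS

We use the theorem of Schoenberg and Whitney [9, Theorem 1] in the following case: *under Assumption* 2.1, $\det[k(z_i-y_j)]>0$ *whenever* $z_1<\cdots<z_n$ *and* $y_1<\cdots<y_n$. Their interlacing conditions are vacuous here, since the Laplace transform of $k$ has infinitely many poles of each sign.

For $n$-tuples $Z,Y$ of distinct points, let $V(Z)=\prod_{i<j}(z_j-z_i)$ and
$$\Delta(Z;Y)=\frac{\det[k(z_i-y_j)]}{V(Z)V(Y)} .$$
This is a determinant of divided differences. It therefore extends continuously to all $n$-tuples, and it is symmetric in each group of variables. The first lemma is standard in the theory of total positivity.

**LEMMA 4.1.** *The function $\Delta$ is everywhere positive. If $z_i\le z_i'$ for all $i$ and $Y$ is an $(n-1)$-tuple, then $\Delta(Z';Y,y)/\Delta(Z;Y,y)$ is nondecreasing in $y$.*

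*Proof.* Split the $\lambda_j$ into three infinite subsequences, so that $k=k_1*k_2*k_3$. By the Cauchy–Binet formula,
$$\Delta(Z;Y)=\iint\Delta_1(Z;X)\,\Delta_2(X;X')\,\Delta_3(X';Y)\,V(X)^2V(X')^2\,dX\,dX',$$
where $X,X'$ run over strictly increasing tuples. The middle factor is positive. The outer factors are continuous and nonnegative. Neither vanishes identically, because the translates of $k_i$ and of its derivatives are linearly independent, as their Fourier transforms show. Hence $\Delta>0$.

For the second assertion, we may change one $z_i$ at a time and assume that all points are distinct. Write $K$ for the determinant $\det[k(z_i-y_j)]$ with both sets of arguments arranged increasingly. For $z<z'$ and $y<y'$, Sylvester's identity gives
$$K(X,z;Y,y)K(X,z';Y,y')-K(X,z;Y,y')K(X,z';Y,y)=K(X;Y)\,K(X,z,z';Y,y,y')>0 .$$
Both products on the left carry the same Vandermonde factors, and the assertion follows. ∎

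Zeros will always be counted with multiplicity. Let $\mu$ be a finite positive measure such that $k*\mu-1$ vanishes on the $n$-tuple $Z$. Let $Q$ be the monic polynomial whose roots form a real $(n-1)$-tuple $Y$. The function $Q(y)\Delta(Z;Y,y)$ is a linear combination of divided differences of $z\mapsto k(z-y)$ on $Z$. Since $\int k=1$, we obtain
$$\int Q(y)\Delta(Z;Y,y)\,d\mu(y)=\int Q(y)\Delta(Z;Y,y)\,dy.\tag{4.1.1}$$

**LEMMA 4.2.** *If $\mu$ is positive and supported on $n$ points, then $k*\mu-1$ has at most $2n$ real zeros.*

*Proof.* Otherwise apply (4.1.1) to $2n+1$ zeros, giving $Q$ a double root at each atom. The left side is zero and the right side is positive. ∎

Let $N_\mu(x)$ and $N^+_\mu(x)$ be the numbers of points of $\operatorname{supp}\mu$ in $(-\infty,x)$ and $(x,\infty)$. Let $Z_\mu(x)$ and $Z^+_\mu(x)$ be the numbers of zeros of $k*\mu-1$ in $(-\infty,x]$ and $(x,\infty)$. Infinite values are allowed.

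**LEMMA 4.3.** *Let $\mu$ and $\tau$ be finite positive measures, with infinite and finite support, respectively, and let $n$ be an integer. If $Z_\mu+Z_\tau^+\ge2n$ everywhere, then $N_\mu+N_\tau^+\ge n$ everywhere.*

*Proof.* We may assume $n\ge1$. Since $Z_\mu$ vanishes near $-\infty$, the function $k*\tau-1$ has at least $2n$ zeros. Let $z_1'\le\cdots\le z_{2n}'$ be the largest ones. Then $Z_\tau^+(z_i')\le2n-i$, so that $Z_\mu(z_i')\ge i$. We can therefore choose successively, respecting multiplicities, zeros $z_i\le z_i'$ of $k*\mu-1$.

Suppose that $N_\mu(x)+N^+_\tau(x)\le n-1$ for some $x$. Choose $y_1,\dots,y_{n-1}$ to include all the points so counted, and put
$$Q(y)=(y-x)\prod_j(y-y_j)^2,\qquad g(y)=Q(y)\Delta(Z;Y,y),\qquad \tilde g(y)=Q(y)\Delta(Z';Y,y),$$
where $Y$ lists the roots of $Q$. Both functions are nonpositive to the left of $x$ and nonnegative to the right. Since $\mu$ has infinitely many support points to the right of $x$, (4.1.1) gives
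$$\int g\,dy=\int g\,d\mu>0,\qquad \int\tilde g\,dy=\int\tilde g\,d\tau\le0 .$$
By Lemma 4.1, $\tilde g=fg$ with $f$ positive and nondecreasing. Thus $\tilde g\ge f(x)g$ everywhere, a contradiction. ∎

## 5. A LATTICE WITH SLOWLY VARYING SPACING

Fix $\kappa=1/200$ and $M=88\pi\kappa^{-1}\cosh^22$. Call $\xi>0$ *regular* if $\Phi(\xi)\le4r(\xi)$. For regular $\xi$ and real $a$, put
$$r=r(\xi),\qquad b=\Phi'(\xi),\qquad \ell=\xi b^2/M,$$
$$S(x)=\xi(x-a)+\kappa\xi\ell\log\cosh\frac{x-a}{\ell},\qquad \theta=\tfrac12\Phi'(S')^2S'',\qquad \Psi=S-\theta .$$
In this section limits are taken as $\xi\to\infty$ through regular values, and all estimates are uniform in $a$ and $x$. Both $\xi\ell=r^2/M$ and $\ell/b=r/M$ tend to infinity.

In the strip $|\operatorname{Im}z|\le\ell/2$ we have
$$|S'-\xi|\le\kappa\xi,\qquad |S''|\le2\kappa M/b^2,\qquad |S'''|\le4\kappa M/(b^2\ell).\tag{5.0.1}$$
By (2.4), $b/2\le\Phi'(S'(x))\le2b$ for real $x$. Hence
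$$0\le\theta\le C\ \text{ everywhere},\qquad \theta(x)\ge11\pi\ \text{ for }|x-a|\le2\ell.\tag{5.0.2}$$
By (2.5) and Cauchy's estimate, $\Phi''=O(b/\xi)$ within distance $\xi/8$ of $\xi$. Consequently $\theta'=O(1/\ell)=o(\xi)$, and $\Psi$ is increasing when $\xi$ is large.

Define $y_j$ by $S(y_j)=2\pi j$, and let
$$\tau_\infty=\sum_{j=-\infty}^\infty\frac{2\pi}{S'(y_j)}\,\delta_{y_j}.$$
The next lemma says that convolution with $k$ displaces the oscillations of this measure to the right by the phase $\theta$.

**LEMMA 5.1.** $\quad k*\tau_\infty(x)-1=2\hat k(S'(x))\,\big(\cos\Psi(x)+o(1)\big).$

*Proof.* Put $\eta=S'(x)$ and $h_m(t)=\exp\big(im[S(x+t)-S(x)-\eta t]\big)$. Poisson summation in the variable $S$ gives
$$k*\tau_\infty(x)-1=2\operatorname{Re}\sum_{m\ge1}e^{imS(x)}I_m,\qquad I_m=\int k(t)e^{im\eta t}h_m(t)\,dt .$$
Let $n_0=\lceil8r\rceil$. For a given $m$, put $N=mn_0$ and $\Omega=m\eta$, and write Taylor's formula as
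$$\hat k(\Omega+\zeta)=\sum_{n<N}c_n\zeta^n+\zeta^N\hat f(\zeta).$$
By (2.5), all the Taylor coefficients satisfy
$$|c_n|\le\hat k(\Omega/\sqrt2)\,(4/\Omega)^n.\tag{5.1.1}$$
In the strip $|\operatorname{Im}\zeta|\le\lambda_1/2$, where $\hat k$ is bounded, it follows that
$$|\hat f(\zeta)|\le C(8/\Omega)^N\,\frac{\Omega}{\Omega+|\zeta|}.$$
To see this, use the tail of the Taylor series for $|\zeta|\le\Omega/8$ and the defining formula otherwise. Cauchy's estimate gives the same bound for $\hat f'$ on the real axis. Hence
$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le C\sqrt\Omega\,(8/\Omega)^N .$$
We now have
$$I_m=\sum_{n<N}c_n(-i)^nh_m^{(n)}(0)+(-i)^N\int f\,h_m^{(N)}\,dt.\tag{5.1.2}$$
Indeed, this holds for Schwartz functions in place of $h_m$ by Fourier inversion, and it extends by truncation to bounded functions with bounded derivatives.

*The remainders.* By (5.0.1), $|h_m(t)|\le\exp(2m\kappa\xi|\operatorname{Im}t|)$ in the strip. Cauchy's estimate with radius $n_0/(2\kappa\xi)=o(\ell)$ gives $|h_m^{(N)}|\le(2e\kappa m\xi)^N$ on the real axis. Since $16e\kappa/(1-\kappa)<1/e$ and $n_0\ge2\Phi(\xi)$, the last term of (5.1.2) has modulus at most $C\sqrt{m\xi}\,e^{-2m\Phi(\xi)}$. By (2.4), $\Phi(\eta)\le(1+\kappa)^2\Phi(\xi)$ and $\log\xi=o(\Phi(\xi))$. The sum of the remainders over $m$ is therefore $o(\hat k(\eta))$.

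*The terms with $m\ge2$.* For $|t|\le\ell/2$ we also have $|h_m(t)|\le\exp(m\kappa M|t|^2/b^2)$. Cauchy's estimate with radius $b\sqrt{n/m}=o(\ell)$ gives
$$|h_m^{(n)}(0)|\le(C\sqrt{mn}/b)^n\qquad(1\le n<N).\tag{5.1.3}$$
By (5.1.1), the $n$-th term in (5.1.2) is at most $\hat k(m\eta/\sqrt2)(C\sqrt{n_0}/r)^n$ in modulus. The finite sum is thus at most $2\hat k(m\eta/\sqrt2)$ for large $\xi$. Since the function $r$ is increasing,
$$\sum_{m\ge2}\hat k(m\eta/\sqrt2)\le\hat k(\eta)\sum_{m\ge2}(m/\sqrt2)^{-r(\eta)}=o(\hat k(\eta)).$$

*The term $m=1$.* By (2.5), $|\hat k(\eta+\zeta)|\le\hat k(\eta)e^{6b|\zeta|}$ for $|\zeta|\le\eta/4$. For $1\le n<n_0$ we may use the radius $n/(40b)\le\xi/5$, and we find $|c_n|\le\hat k(\eta)(Cb/n)^n$. By (5.1.3), the $n$-th term divided by $\hat k(\eta)$ is dominated by the summable sequence $(C/\sqrt n)^n$.

Put $\beta=\Phi'(\eta)$. The bounds for $\Phi''$ and $S'''$ show that
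$$\hat k(\eta+z/\beta)/\hat k(\eta)\to e^{-z},\qquad h_1(\beta z)-e^{i\theta(x)z^2}\to0,$$
uniformly on compact sets of the complex plane. Passing to the limit term by term, we obtain
$$\frac{I_1}{\hat k(\eta)}=\sum_{n\ge0}\frac{i^n}{n!}\,\frac{d^n}{dz^n}e^{i\theta(x)z^2}\Big|_{z=0}+o(1)=e^{-i\theta(x)}+o(1).\qquad∎$$

We next terminate the lattice on the right without losing zeros.

**LEMMA 5.2.** *For every sufficiently large regular $\xi$ and every $a$, there are a positive measure $\tau$ with finite support and an integer $J$ such that*
$$N^+_\tau(x)\le2J+1-\frac{S(x)}{2\pi},\qquad Z_\tau^+(x)\ge4J-\frac{\Psi(x)}{\pi}\qquad(x\in P).$$

*Proof.* For every $h>0$,
$$h\sum_jk(x-jh)=1+2\sum_{m\ge1}\hat k(2\pi m/h)\cos(2\pi mx/h).\tag{5.2.1}$$
Since $\hat k$ is positive and strictly decreasing on $[0,\infty)$, this function exceeds 1 at $x=0$ and is less than 1 at $x=h/2$.

Fix $\xi$ and $a$. As $j\to+\infty$, both the gaps and the masses of $\tau_\infty$ tend to $h_0=2\pi/((1+\kappa)\xi)$, and $\theta(y_j)\to0$. Fix $H>\max(h_0,1/k(0))$.

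To form $\tau$, keep the atoms of $\tau_\infty$ with $|j|\le J$. Append new atoms, again denoted by $y_{J+1},\dots,y_{2J}$, such that the mass at $y_{J+i}$ and its distance from the preceding atom both equal $h_0+(H-h_0)i/J$. Define test points as follows:

- $t_l=\Psi^{-1}(\pi l)$ for $\lfloor\Psi(0)/\pi\rfloor\le l\le2J$;
- $t_{2j-1}=(y_{j-1}+y_j)/2$ and $t_{2j}=y_j$ for $J<j\le2J$;
- $t_{4J+1}=y_{2J}+H/2$.

These points increase with $l$ when $J$ is large. We claim that, for large $J$, the number $k*\tau(t_l)-1$ has sign $(-1)^l$ for every $l$.

Otherwise take a sequence of failures with $J\to\infty$. If $l$ stays bounded, we contradict Lemma 5.1. If $l\to\infty$, move $t_l$ to the origin. A subsequence of the translated measures converges to a lattice as in (5.2.1), with the origin at an atom for even $l$ and at a midpoint for odd $l$. The convolutions converge as well, since the masses are bounded and the gaps are bounded below.

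If $4J-l$ stays bounded, the limit lattice has spacing $H$ and lacks some atoms to the right of the origin. Their absence changes neither sign, because $Hk(0)>1$. In every case we reach a contradiction, which proves the claim.

Each interval $(t_l,t_{l+1})$ thus contains a zero. For large $J$ and $x\in P$, those with $\Psi(x)/\pi\le l\le4J$ lie to the right of $x$. The atoms to the right of $x$ are those with $S(x)/2\pi<j\le2J$. Counting gives the result. ∎

## 6. FINITENESS OF THE SUPPORTS

**LEMMA 6.1.** *If $\int_0^\infty\Phi'^2\,d\xi=\infty$, then both measures of every optimal pair have finite support.*

*Proof.* We recall Hardy's inequality
$$\int_0^X(\Phi/\xi)^2\,d\xi\le4\int_0^X\Phi'^2\,d\xi.\tag{6.1.1}$$
At a nonregular point, $\Phi'<\Phi/(4\xi)$. Such points therefore contribute at most a quarter of $\int_0^X\Phi'^2$, and the integral of $\Phi'^2$ over the regular points diverges.

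By Lemma 4.2 and (2.3.1), if one of the supports is finite then so is the other. Suppose that both are infinite. For $\mu\in\{\sigma,\omega\}$ and continuous $F$, put
$$m(\mu,F)=\min_{x\in P}\,\big(2\pi N_\mu(x)-F(x)\big).$$
The minimum is finite and attained, since $N_\mu(0)=0$ and $N_\mu$ is lower semicontinuous.

Let $(\mu,\nu)$ be $(\sigma,\omega)$ or $(\omega,\sigma)$. By (2.3.1), $k*\mu-1$ vanishes on $\operatorname{supp}\nu$, and it does so at least doubly except perhaps at $0$ and $L$. Thus $Z_\mu\ge2N_\nu-2$. With $\tau$ as in Lemma 5.2, we obtain
$$Z_\mu+Z^+_\tau\ge4J-2+m(\nu,\Psi)/\pi$$
on $P$. This also holds for $x<0$, since $Z_\tau^+(x)\ge Z_\tau^+(0)$, and for $x>L$, since $Z_\mu(x)=\infty$. Lemma 4.3 gives
$$N_\mu+N_\tau^+\ge2J-\tfrac32+m(\nu,\Psi)/2\pi ,$$
and hence $m(\mu,S)\ge m(\nu,\Psi)-5\pi$. We use this for both choices of $(\mu,\nu)$. Since $\theta\ge0$, we have $m(\sigma,\Psi)\ge m(\sigma,S)$, and therefore
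$$m(\omega,S-\theta)\le m(\omega,S)+10\pi.\tag{6.1.2}$$

For $\eta>0$, let $x(\eta)$ be a point of $P$ minimizing $2\pi N_\omega(x)-\eta x$. The function $x(\eta)$ is nondecreasing. Put $x_\pm=x((1\pm2\kappa)\xi)$. We assert that, for all large regular $\xi$,
$$x_+-x_->\ell=\xi\Phi'(\xi)^2/M.\tag{6.1.3}$$

Suppose not. Take $a=x_-$ and put $G=2\pi N_\omega-S$. For $x\in P$ with $x\ge a+2\ell$, the definition of $x_+$ gives
$$G(x)-G(x_+)\ge\int_{x_+}^x\big((1+2\kappa)\xi-S'\big)\ge\kappa\xi\ell .$$
Likewise $G(x)-G(x_-)\ge\kappa\xi\ell$ for $x\le a-2\ell$. For large $\xi$ we have $\kappa\xi\ell\ge11\pi$. On the remaining interval, $\theta\ge11\pi$ by (5.0.2). Thus $G+\theta\ge\min_PG+11\pi$ throughout $P$, contrary to (6.1.2). This proves (6.1.3).

Since $x(\eta)$ is monotone with values in $[0,L]$,
$$\int_0^\infty\big[x((1+2\kappa)\xi)-x((1-2\kappa)\xi)\big]\frac{d\xi}{\xi}\le L\log\frac{1+2\kappa}{1-2\kappa}.$$
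By (6.1.3), $\Phi'^2$ is then integrable over the regular points. This is a contradiction. ∎

## 7. DECAY AWAY FROM THE ENDPOINTS

In this section we assume that $\Phi(\xi)=O(\xi)$ and $L\ge1$. Constants are independent of $L$ and of the optimal pair. Put $W=|u|+|v|$.

**LEMMA 7.1.** *The function $W$ is bounded by a constant.*

*Proof.* Clearly $0\le v\le1$ and $u\ge-1$. By log-concavity, $\int_x^\infty k\le c_0k(x)$ for $x\ge0$, where $c_0=1/(2k(0))$. Hence $\mu=1_P\,dx+c_0(\delta_0+\delta_L)$ satisfies $k*\mu\ge1$ on $P$, and
$$|\sigma|=|\omega|\le\int k*\mu\,d\omega=\int k*\omega\,d\mu\le L+2c_0 .$$
It follows that $\int_Pu\le2c_0$. For a unit interval $I\subset P$ we then have $k(1)\sigma(I)\le\int_I(1+u)\le1+2c_0$. Since $k$ decays exponentially, $u$ is bounded. ∎

For $T\ge4$, define $\xi_T>0$, $s=s_T$ and $A=A_T$ by
$$\Phi(\xi_T)=\frac T2,\qquad \frac1s=6\sup_{\eta\ge\xi_T}\frac{\Phi(\eta)}\eta,\qquad A(t)=s\int e^{-s|x-t|/2}\,W(x)\,dx .$$
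Then $s_T$ is nondecreasing in $T$, and $s_T\le\xi_T/4$.

**LEMMA 7.2.** *Let $0<\varepsilon\le e^{-T}$, let $\hat q=1/(1+\varepsilon E)$, and let $\psi(x)=\operatorname{sech}sx$. Then, with an absolute constant $C$,*
$$|xq(x)|\le Ce^{-s|x|},\tag{7.2.1}$$
$$|s\,\psi*\sigma(t)-\pi|+|s\,\psi*\omega(t)-\pi|\le Ce^{T/2}A(t).\tag{7.2.2}$$

*Proof.* Let $\zeta=\eta+iy$ with $|y|\le s$. By symmetry we may take $\eta\ge0$.

If $\eta\ge\xi_T$, then (2.4) and (2.5) give $|\Phi'(\zeta)|\le3\Phi'(\eta)\le1/s$. Hence $|\Phi(\zeta)-\Phi(\eta)|\le1$, and in particular $\operatorname{Re}E(\zeta)>0$. It follows that
$$|\hat q'(\zeta)|\le\frac{C\varepsilon E'(\eta)}{(1+\varepsilon E(\eta))^2}.$$

If $\eta\le\xi_T$, we use the fact that $E$ has nonnegative Taylor coefficients. This gives $\varepsilon|E(\zeta)|\le\varepsilon E(\xi_T+s)\le1/e$, and so $|\hat q'(\zeta)|\le4\varepsilon E'(\eta+s)$.

Thus $\hat q$ is holomorphic in the strip, and $\int|\hat q'(\eta\pm is)|\,d\eta\le C$. Shifting the contour in the inversion formula for $\hat q'$ proves (7.2.1).

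The definition of $s$ also gives $|E(\zeta)|\le\exp(1+T/2+|\eta|/(6s))$ in the strip. Since $\hat\psi(\zeta)=(\pi/s)\operatorname{sech}(\pi\zeta/2s)$, a shift to $y=\pm s/2$ shows that the function $\chi$ with $\hat\chi=E\hat\psi$ satisfies $|\chi(x)|\le Ce^{T/2}e^{-s|x|/2}$. Now $\psi=\chi*k$, so that
$$\psi*\sigma-\pi/s=\chi*u,\qquad \psi*\omega-\pi/s=-\chi*v .$$
This proves (7.2.2). ∎

Let $w_t$ equal 1 on $(-\infty,t]$ and 0 on $[t+1/s,\infty)$, and be linear in between. The function $u+v=k*(\sigma-\omega)$ is integrable, so we may define
$$F(t)=\int w_t\,(u+v)\,dx .$$

**LEMMA 7.3.** *There is an absolute constant $C_1\ge1$ such that, for all $t$ and all $0<\varepsilon\le e^{-T}$,*
$$s|F(t)|\le C_1(A(t)+\varepsilon)^2/\varepsilon .$$

*Proof.* Consider the signed measures
$$U=u\,dx+\varepsilon(\sigma-dx),\qquad V=v\,dx+\varepsilon(dx-\omega).$$
Since $q*(k+\varepsilon\delta_0)=k$, we have $q*U=u$ and $q*V=v$. By (2.3.1), $u\,d\omega=v\,d\sigma=0$. Hence, for continuous $w$ with compact support,
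$$\varepsilon\int w(u+v)\,dx=\int wu\,dV-\int wv\,dU=\iint\big(w(x)-w(y)\big)q(x-y)\,dU(y)\,dV(x).\tag{7.3.1}$$
The difference $w_t(x)-w_t(y)$ vanishes unless the segment from $x$ to $y$ meets $[t,t+1/s]$. Therefore (7.2.1) gives
$$|w_t(x)-w_t(y)|\,|q(x-y)|\le Cs\,e^{-s|x-t|}e^{-s|y-t|}.\tag{7.3.2}$$

Take $w=w_t-w_{t'}$ and let $t'\to-\infty$. Each of $U,V$ is a constant multiple of $dx$ plus a finite measure. In the double integral containing $w_{t'}$, the part with two Lebesgue factors vanishes by antisymmetry, and the other parts tend to zero by (7.3.2). Thus (7.3.1) holds for $w=w_t$.

Finally, $e^{-s|x|}\le\psi(x)$ and $\varepsilon e^{T/2}\le1$. By (7.2.2), the integrals of $e^{-s|x-t|}$ against the variations of $U$ and $V$ are each at most $C(A(t)+\varepsilon)/s$. The lemma now follows from (7.3.1) and (7.3.2). ∎

**LEMMA 7.4.** *Write $A_i,s_i$ for $A_T,s_T$ with $T=2^i$. There are constants $i_0$, $D$ and $C_2$ such that, for $i\ge i_0$,*
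$$A_i(t)\le\exp(-2^i)\quad\text{if}\quad d_i\le t\le L-d_i,\qquad\text{where}\quad d_i=D+C_2\sum_{l=i_0}^{i-1}\frac{2^l}{s_l}.$$

*Proof.* Fix $T$ and $K\ge1$. Suppose that $s|F|\le KA$ on $[t_0-H,t_0+H]$ and that $[t_0-H,t_0+H+1/s]\subset P$. We first show that
$$A(t_0)\le C_K\exp(-sH/(64K)),\tag{7.4.1}$$
where $C_K$ depends only on $K$ and $k$.

Put $\alpha=1/(32K)$ and
$$g(t)=e^{-\alpha s|t-t_0|},\qquad \varphi=\max(g-e^{-\alpha sH},0),\qquad \widetilde W(t)=s\int_t^{t+1/s}W\,dx .$$
By Fubini's theorem, $\int g\widetilde W\ge\frac12\int gW$ and $\int gA\le8\int gW$. Since $u,v\ge0$ on $P$, we have $\widetilde W=F'$ on the support of $\varphi$. Hence
$$\int\varphi\widetilde W=-\int\varphi'F\le\alpha K\int gA\le\frac14\int gW .$$
It follows that
$$\frac14\int gW\le\int(g-\varphi)\widetilde W\le2\|W\|_\infty\Big(H+\frac1{\alpha s}\Big)e^{-\alpha sH}.$$
Since $A(t_0)\le s\int gW$, Lemma 7.1 yields (7.4.1).

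By (2.4), $\log\xi_T=o(T)$. We can therefore fix $i_0\ge2$ such that $s_{i+1}/s_i\le\exp(2^i)$ for $i\ge i_0$. The function $A$ is positive, because $W\to2$ at infinity, so Lemma 7.3 applies with $\varepsilon=\min(A(t),e^{-T})$.

For $T=2^{i_0}$, the boundedness of $A$ gives $s|F|\le KA$ everywhere, with a constant $K$. By (7.4.1), the assertion holds for $i=i_0$ if $D$ is large.

Assume it for some $i$, and let $T=2^i$. Then $s|F|\le4C_1A$ on $[d_i,L-d_i]$. Apply (7.4.1) with $K=4C_1$ and $H=(C_2-1)T/s_i$. If $C_2$ is large enough, independently of $i$, we obtain $A_i\le e^{-3T}$ on $[d_{i+1},L-d_{i+1}]$. On that interval, $A_{i+1}\le(s_{i+1}/s_i)A_i\le e^{-2T}$, as required. ∎

## 8. PROOF OF THEOREM 3.1

Termwise integration gives
$$\int_0^\infty\Phi'^2\,d\xi=2\pi\sum_{i,j}\frac1{\lambda_i+\lambda_j}.$$
The double sum lies between $\frac12\sum(2j-1)/\lambda_j$ and $\sum(2j-1)/\lambda_j$. Thus the integral is finite exactly when $\sum j/\lambda_j<\infty$. We shall also need the following observation.

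(8.0.1) *If a control is minimizing for a set $P'$ with $n$ elements, then its mean is supported on at most $n$ points.*

Indeed, the minimax theorem for $P'$ gives a positive measure $\omega'$ on $P'$ with $k*\omega'\le1$ everywhere and $k*\omega'=1$ on $\operatorname{supp}\bar\sigma$. Each point of this support is a multiple zero of $k*\omega'-1$, and Lemma 4.2 applies.

*Proof of* (3.1.1). Let $(\sigma,\omega)$ be an optimal pair. By Lemma 6.1 both supports are finite. Put $P'=\operatorname{supp}\omega$, and let $n$ be its cardinality. For any positive measure $\sigma'$ on $R$ with mass $1/\gamma$,
$$\int k*\sigma'\,d\omega=\int(1-v)\,d\sigma'\le|\omega| .$$
Hence $\min_{P'}k*\sigma'\le1$, and the value for $P'$ is $\gamma$.

If this minimum equals 1, then $k*\sigma'=1$ on $P'$ and $\sigma'$ is carried by the zeros of $v$. All these zeros are multiple, so there are at most $n$ distinct ones. The same statements hold for $\sigma$. The Schoenberg–Whitney theorem now forces $\sigma'=\sigma$. A control is therefore minimizing for $P'$, or for $P$, exactly when its mean is $\gamma\sigma$.

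*Proof of* (3.1.2). Write $\xi_l$ for $\xi_T$ with $T=2^l$. On $[\xi_l,\xi_{l+1}]$ we have $\Phi(\eta)/\eta\le2^l/\xi_l$, and hence $1/s_i\le6\sum_{l\ge i}2^l/\xi_l$. By (6.1.1),
$$\sum_{i\ge2}\frac{2^i}{s_i}\le12\sum_{l\ge2}\frac{4^l}{\xi_l}=12\int_0^\infty\Big(\sum_{\xi_l\le\eta}4^l\Big)\frac{d\eta}{\eta^2}\le64\int_0^\infty\frac{\Phi^2}{\eta^2}\,d\eta<\infty .$$
In particular $\Phi(\xi)=O(\xi)$, $s_i\to\infty$, and the numbers $d_i$ of Lemma 7.4 are bounded by some $d\ge1$. Let $L>2d$. Since $A_i(t)\to4W(t)$, every optimal pair satisfies
$$u=v=0\quad\text{on }[d,L-d].$$

Write $k=k_n*k_n'$, where $k_n$ corresponds to $\lambda_1,\dots,\lambda_n$, and let $D_n=\prod_{j\le n}(1-\lambda_j^{-2}d^2/dx^2)$. Then $D_nu=k_n'*\sigma-1$ vanishes on $(d,L-d)$. The probability densities $k_n'$ converge weakly to $\delta_0$. Thus $\sigma$ is Lebesgue measure on $(d,L-d)$, and the same argument applies to $\omega$. This proves b), and a) follows from (8.0.1).

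To prove c), let $I$ be either of the half-lines bounded by $L/2$. The function $1_Iu$ is smooth with bounded derivatives, and
$$1_Iu=k_n*D_n(1_Iu)=k_n*\big(1_I\,(k_n'*\sigma-1)\big).$$
Now $k_n\to k$ uniformly and in $L^1$, and $\sigma$ has no atom at $L/2$. In the limit,
$$1_Iu=k*\big(1_I(\sigma-dx)\big),\qquad\text{and similarly}\qquad 1_Iv=k*\big(1_I(dx-\omega)\big).$$
Cut both measures at $L/2$ and insert an interval of length $h$ carrying Lebesgue measure. By these identities, the effect on $u$ and $v$ is to insert an interval on which they vanish. The new pair satisfies (2.3.1) on $[0,L+h]$. Hence $1/\gamma(L+h)=1/\gamma(L)+h$, which is c).

*Proof of* (3.1.3). For $\lambda_j=j^2$, the ratio $\Phi(\xi)/\sqrt\xi$ lies between positive constants for $\xi\ge1$. Hence $s_i/2^i$ lies between positive constants, and $d_i\le C_3i$ for some $C_3$. Take $i=\lfloor L/(4C_3)\rfloor$ and $s=s_i$. For large $L$, Lemma 7.4 and (7.2.2) give
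$$3\le s\,\psi*\sigma\le4\quad\text{on }[L/4,3L/4].$$
Suppose that a subinterval $(t-h,t+h)$ of $[L/4,3L/4]$ misses $\operatorname{supp}\sigma$. Since $e^{-s|x|}\le\psi(x)\le2e^{-s|x|}$,
$$\psi*\sigma(t)\le2e^{-sh}\big(\psi*\sigma(t-h)+\psi*\sigma(t+h)\big).$$
Thus $3\le16e^{-sh}$, and so $h<2/s$. The support of $\sigma$ therefore has at least $\lfloor sL/8\rfloor$ points, and this number is at least $e^{c'L}$ for some $c'>0$. By (8.0.1), the same bound holds for every sufficient set. ∎
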